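\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The mixing advantage for sums is $2.691\ldots$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $S$ be the sum of $n$ independent non-negative random variables $X_1,\ldots,X_n$, and let $S_i$ be the sum of $n$ independent copies of $X_i$. We prove that $\PP(S\le ct)^n\ge\prod_i\PP(S_i\le t)$ for every $n$ and $t$, where $c=1+(1+\frac12+\frac16+\frac1{42}+\cdots)=2.691\ldots$ is built from Sylvester's sequence. In particular, no quantile of $S$ exceeds $c$ times the largest corresponding quantile of the $S_i$. No smaller constant works for all $n$, even if the tail probability is allowed to grow by an arbitrary fixed factor.
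\end{abstract}

\maketitle

\section{Introduction}

Think of a sensor powered by a pack of $n$ batteries, used one after another. This is a cold standby system, and its lifetime is the sum of the lifetimes of its components. Each manufacturer reports how likely a pack of its own batteries is to outlast a given time. How much better can a mixed pack be?

Suppose that batteries of one make last exactly $1/n$. Those of a second make last $1$ with a small probability $p$, and are otherwise dead. An unmixed pack outlasts time $1$ with probability $O(p^2)$. A pack with a single battery of the second make reaches time $2-1/n$ with the much larger probability $p$.

The same number appears for parallel systems. Hamza, Jagers, Sudbury and Tokarev \cite{HJST} proved that, for independent non-negative variables with finite means,
\begin{equation}\label{hjst}
\EE\big[\max_iX_i\big]\le\frac1n\sum_{i=1}^nM_i+\frac{n-1}n\max_iM_i ,
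\end{equation}
where $M_i$ is the expected maximum of $n$ independent copies of $X_i$. So mixing gains at most a factor $2-1/n$. Following them, we call $n$ independent variables an $n$-assembly, and call it similar if they have a common law.

For maxima, the distribution function of an assembly is exactly the geometric mean of those of its similar assemblies. Sums satisfy no such identity. The aim of this paper is to show that it survives as an inequality once time is stretched by a universal factor, and to find that factor. It turns out to be $2.691\ldots$ rather than $2$. The inequality loses nothing in probability, and holds in the lower tail, the bulk and the upper tail alike.

The work in \cite{HJST} was continued for bounded variables and minima in \cite{HS}, and for the optimal composition of a parallel system in \cite{TB}. Quantities like $M_i$ also serve as test scores in team selection \cite{KR,SVY}. In \cite{SVY}, mixed and similar teams are compared up to constant factors, in expectation and for value functions with diminishing returns. For general non-negative sums, Lata{\l}a \cite{La} determined the moments, and Hitczenko and Montgomery-Smith \cite{HM} the tails, up to universal constants. For tails these constants enter both the level and the probability. Effective bandwidths \cite{KRT} give another approximate way of assessing a mixed sum one summand at a time. Sharp bounds in terms of the means are given by Samuels' conjecture, recently proved by Ling \cite{Li}, but a quantile of a similar assembly does not bound its mean. We know of no earlier comparison of the present kind that is free of loss in probability, with any universal constant.

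The series $1+\frac12+\frac16+\frac1{42}+\cdots$ is familiar from the harmonic algorithm for bin packing \cite{LL}. The case analysis in Lemma \ref{weight} adapts the weighting argument used there.

\subsection*{Notations and Assumptions}
Throughout, $X_1,\ldots,X_n$ are independent and non-negative, with no moment assumption, and $X_i^1,\ldots,X_i^n$ are independent copies of $X_i$. We put $S=\sum_iX_i$ and $S_i=\sum_jX_i^j$. For $0<p<1$ let $q_p(Y)=\inf\{t:\PP(Y\le t)\ge p\}$. The mixing factor at level $p$ is
$$\theta_{n,p}=\frac{q_p(S)}{\max_iq_p(S_i)},$$
when the denominator is positive. Let $k_1=1$ and $k_{r+1}=k_r(k_r+1)$, which gives $1,2,6,42,1806,\ldots$. The numbers $k_r+1$ form Sylvester's sequence. By induction,
\begin{equation}\label{syl}
\sum_{j<r}\frac1{k_j+1}=1-\frac1{k_r},\qquad\prod_{j<r}(k_j+1)=k_r .
\end{equation}
Finally, $H=\sum_{r\ge1}1/k_r=1.691030\ldots$ and $c=1+H$.

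\section{The Mixing Factor for Sums}

\subsection{The Main Results}

\begin{theorem}\label{main}
For all independent non-negative $X_1,\ldots,X_n$ and all $t\ge0$,
\begin{equation}\label{ineq}
\PP(S\le ct)\ \ge\ \prod_{i=1}^n\PP(S_i\le t)^{1/n}.
\end{equation}
In particular, $\PP(S>ct)\le\max_i\PP(S_i>t)$.

Conversely, for every $c'<c$ and $K<\infty$ there are $n$ and an $n$-assembly with $\PP(S>c')>K\max_i\PP(S_i>1)$.
\end{theorem}

Taking $t=\max_iq_p(S_i)$, and using the second example below, we obtain the exact mixing advantage.

\begin{corollary}\label{quant}
The supremum of $\theta_{n,p}$ over all $n$, all $p$ and all $n$-assemblies is $c$.
\end{corollary}

The theorem also transfers (\ref{hjst}) to any monotone utility of a sum.

\begin{corollary}
Let $u\ge0$ be non-decreasing, with $M_i=\EE[u(S_i)]<\infty$. Then
$$\EE[u(S/c)]\le\frac1n\sum_{i=1}^nM_i+\frac{n-1}n\max_iM_i .$$
\end{corollary}

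\begin{proof}
Take independent $Y_i$ with distribution functions $\PP(S_i\le t)^{1/n}$. By (\ref{ineq}), $S/c$ is stochastically smaller than $\max_iY_i$. The maximum of $n$ independent copies of $u(Y_i)$ has the law of $u(S_i)$. Now apply (\ref{hjst}) to the $u(Y_i)$.
\end{proof}

\begin{remark}
Applied to the variables $X_i^s$, $s>0$, Corollary \ref{quant} shows that the mixing advantage for quantiles of $(\sum_iX_i^s)^{1/s}$ is exactly $c^{1/s}$. This tends to $1$ as $s\to\infty$, in agreement with the identity for maxima. We do not determine the best constant for a fixed $n$.
\end{remark}

\subsection{Two Toy Examples}
The first example shows that the right-hand side of (\ref{ineq}) cannot be improved. The second shows that $c$ cannot.

\begin{enumerate}
\item Let every $X_i$ take only the values $0$ and $b$, where $b>ct$. Both sides of (\ref{ineq}) then equal $\prod_i\PP(X_i=0)$. So the geometric mean is the best possible bound, whatever constant is used in place of $c$.

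\item Fix $r<n$ and $0<\tau<1$. For $j\le r$, let $X_j=1/k_j$ with probability $\tau^{1/(k_j+1)}$, and $X_j=0$ otherwise. For $j>r$, let $X_j=1/n$, so that $S_j=1$. For $j\le r$, the event $S_j>1$ requires $k_j+1$ non-zero terms, so $\PP(S_j>1)\le2^n\tau$. On the other hand, by (\ref{syl}),
$$\PP\Big(S=1-\frac rn+\sum_{j\le r}\frac1{k_j}\Big)=\tau^{1-1/k_{r+1}} .$$
Choose $r$ and then $n$ so that this value of $S$ exceeds $c'$, and let $\tau\to0$. This proves the converse part of Theorem \ref{main}, and shows that $\theta_{n,p}>c'$ for $p=1-2^n\tau$ and small $\tau$. The case $r=1$ is the battery pack of the introduction.
\end{enumerate}

\subsection{The Proofs}
We study a worst counterexample to (\ref{ineq}). Roughly speaking, we give a component of size $y$ the weight $y/(1+y)$. Extremality, combined with the results of Section 3, shows that the components which carry $S$ from its mean past $c$ have total weight less than $1$ on average. A total weight this small forces the largest components to follow the pattern $1,\frac12,\frac16,\ldots$. We show that such patterns are too rare.

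\begin{proposition}\label{extremal}
If (\ref{ineq}) fails, then it fails with $t=1$ for an assembly with finitely many values, all in $[0,1]$, such that
\begin{equation}\label{stat}
\PP(X_i=x\mid S\le c)=\PP(X_i^1=x\mid S_i\le1)\qquad\text{for all $i$ and $x$.}
\end{equation}
\end{proposition}

\begin{proof}
For $t=0$ there is equality, so we may scale to $t=1$. In a counterexample, $\PP(S_i\le1)>0$ for all $i$. Call such assemblies admissible. They satisfy $\PP(X_i\le1/n)>0$ for all $i$, and hence $\PP(S\le1)>0$. Put
$$R=\prod_i\PP(S_i\le1)^{1/n}\Big/\PP(S\le c).$$
Conditioning each $X_i$ on $X_i\le1$ does not decrease $R$. Next, round each $X_i$ down to a multiple of $2^{-l}$. The numerator does not decrease, and the denominator converges to its former value as $l\to\infty$. So $R>1$ for some assembly with values in a finite set $\Gamma\subset[0,1]$.

We claim that $R$ attains its supremum over admissible assemblies on $\Gamma$. Let $a=\EE[S\mid S\le c]$ and $g=\PP(S\le H\mid S\le c)$. Since $S\le H$ implies $S-X_i+x\le c$ for $x\le1$,
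\begin{equation}\label{dom}
\PP(X_i=x\mid S\le c)\ge g\,\PP(X_i=x),\qquad\text{and so}\qquad g\,\EE[S]\le a.
\end{equation}
Multiply all the laws by $e^{-\lambda x}$ and renormalise. The normalising constants cancel in $R$, and
$$\frac{d}{d\lambda}\log R=a-\frac1n\sum_i\EE[S_i\mid S_i\le1]\ge a-1 .$$
As $\lambda\to\infty$, $a$ tends to the least value of $S$, which is at most $1$. We can therefore reach $a\le1.01$ without decreasing $R$. Markov's inequality then gives $g>0.4$, whence $\EE[S]<2.53$ and $\PP(S\le c)>0.05$. The function $R$ is continuous on the compact set of assemblies with $\PP(S\le c)\ge0.05$, and the claim follows.

At a maximiser, multiply the mass of $X_i$ at $x$ by $e^\lambda$ and renormalise. The derivative of $\log R$ at $\lambda=0$ vanishes, which is (\ref{stat}).
\end{proof}

For the rest of this section we fix such a counterexample. Let $\nu_i$ be the common law in (\ref{stat}), and $b_i$ the largest possible value of $X_i$. We keep $a$ and $g$ as above, and put
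\begin{gather*}
O=\{S>c\},\qquad\delta=\PP(O),\qquad m=\EE[S],\qquad h=c-m,\qquad\psi=1-g,\\
a_i=\EE[S_i\mid S_i\le1],\qquad\eps_i=1-a_i,\qquad\eps=1-a,\\
B_i=-\log\PP(S_i\le1),\qquad B=\frac1n\sum_iB_i .
\end{gather*}
The law $\nu_i$ has mean $a_i/n$, so $a$ and $\eps$ are the averages of the $a_i$ and of the $\eps_i$. The failure of (\ref{ineq}) says that
\begin{equation}\label{fail}
B<-\log(1-\delta)\le\frac{\delta-\delta^2/2}{1-\delta}.
\end{equation}
In particular $\delta>0$, so $\sum_ib_i>c$ and $n\ge3$. Let $y_1\ge y_2\ge\cdots$ be the values $X_1,\ldots,X_n$ in decreasing order, and set
\begin{equation}\label{defW}
L(u)=\sum_iX_i1_{X_i>u},\qquad W(z)=\int_0^\infty\big(z-L(u)\big)^+\frac{du}{(1+u)^2}.
\end{equation}

\begin{lemma}\label{transfer}
We have $a\le m\le a+2B$ and $\EE[W(h)\mid O]<1-\delta/2$.
\end{lemma}

\begin{proof}
Clearly $a\le m$. Apply Proposition \ref{upper} to each similar assembly and average over $i$. This gives $m-a\le2B$. The variable $N$ of Section 3 has the form $\sum_i\varphi_i(X_i)$, where $\varphi_i$ depends only on the law of $X_i$. By (\ref{stat}), the same averaging therefore gives $-\EE[N\mid S\le c]\le B$. Since $\EE[N]=0$, Proposition \ref{lower} and (\ref{fail}) yield
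$$\EE[W(h);O]\le\EE[N;O]\le(1-\delta)B<\delta-\delta^2/2.\qedhere$$
\end{proof}

The next lemma controls the counterexample by the single parameter $\eps$. Define
$$\gamma(x)=\frac{ngx-1}{n-1}=gx-\frac{1-gx}{n-1},\qquad0\le x\le1 .$$
This is non-decreasing in each of $x$, $g$ and $n$.

\begin{lemma}\label{apriori}
We have $\eps_i\ge\gamma(b_i)$ for all $i$, and
$$(n-1)\eps>gc-1,\qquad\psi\le\min\Big(\frac15,\frac{\eps(1-\eps)}{0.95}\Big),\qquad\frac\delta\eps\le\frac{4/27+3\eps(1-\eps)^2}{(gc-1+\eps)^4}.$$
\end{lemma}

\begin{proof}
Fix $i$. Write $X=X_i^1$, $T=S_i-X$ and $b=b_i$, and let $\tE$ denote expectation given $S_i\le1$. The event $G_i=\{T\le1-b\}$ is contained in $\{S_i\le1\}$. Its conditional probability is $\nu_i(\{b\})/\PP(X=b)$, which is at least $g$ by (\ref{dom}). Given $G_i$, the variable $X$ has its original law, and $1-S_i\ge b-X$. Together with (\ref{dom}), this shows that
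\begin{equation}\label{gap}
g(b_i-\EE X_i)\le\eps_i,\qquad g\,\EE X_i\le a_i/n,\qquad gb_i\le\eps_i+a_i/n .
\end{equation}
The last inequality is $\eps_i\ge\gamma(b_i)$. Summing it over $i$ gives $gc<(n-1)\eps+1$.

To bound $\psi$ we use the following fact. If two independent variables are conditioned on their sum being at most a constant, then the conditional mean of the first, given the second, is non-increasing and at most its original mean. In particular their covariance is non-positive. By this fact and (\ref{gap}),
$$n\tE[X(1-T)]\le n\,\EE[X]\,\tE[1-T]\le a_i(\eps_i+a_i/n)/g .$$
Let $V_i$ be $n$ times the variance of $\nu_i$, so that $V_i\le a_i(b-a_i/n)$. The left-hand side above equals $V_i+a_i^2/n+n\tE[X(1-S_i)]$. Also $\tE[T(1-T)]\ge b\,\tE[T;G_i]\ge b(\tE T-\psi)$. Hence, by exchangeability,
\begin{align*}
n\tE[X(1-S_i)]&=\frac n{n-1}\big(\tE[T(1-T)]-\tE[TX]\big)\\
&\ge a_i\Big(b-\frac{a_i}n\Big)-\frac{n\psi b}{n-1}\ \ge\ V_i-\frac{n\psi b}{n-1}.
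\end{align*}
Combine these bounds, multiply by $g$ and use (\ref{gap}) once more:
$$2gV_i\le a_i\eps_i+\psi\Big(\frac{a_i^2}n+\eps_i+\frac1{n-1}\Big).$$
The right-hand side is concave in $a_i$, so the same inequality holds for $V=\frac1n\sum_iV_i$, $a$ and $\eps$. Given $S\le c$, the covariance of $X_i$ and $S-X_i$ is non-positive, so $\mathrm{var}(S\mid S\le c)\le V$. Cantelli's inequality gives $\psi(H-a)^2\le gV$. Therefore
$$\psi D\le\eps(1-\eps),\qquad\text{where}\quad D=2(H-1+\eps)^2-\eps-\frac{(1-\eps)^2}n-\frac1{n-1}.$$
As $n\ge3$, we have $D\ge0.12+2.4\eps+1.6\eps^2\ge4\eps(1-\eps)$. So $g\ge3/4$, and $(n-1)\eps>gc-1>1$. Feeding this back gives $D\ge0.955-0.236\eps+3\eps^2$, which is at least $0.95$ and at least $5\eps(1-\eps)$. This proves the bound on $\psi$.

Finally, (\ref{gap}) gives $\mathrm{var}(X_i)\le\EE X_i\,(b_i-\EE X_i)\le a_i\eps_i/(ng^2)$ and $|X_i-\EE X_i|\le\max(\eps_i,1/n)/g$. Both $a_i\eps_i^2$ and $a_i/n^2$ are at most $4/27$. Hence
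$$\delta h^4\le\EE(S-m)^4\le\sum_i\EE(X_i-\EE X_i)^4+3\,\mathrm{var}(S)^2\le\frac{4\eps/27+3a^2\eps^2}{g^4}.$$
Here $gh\ge gc-a=gc-1+\eps>0$ by (\ref{dom}), and the last bound follows.
\end{proof}

Thus few of the $X_i$ can take large values when $\eps$ is small. We use this to bound the probability of the patterns. For fixed $r\ge3$ let
$$s_j=k_j+1\ \ (j<r),\qquad s_r=k_r,\qquad t_1=0.9,\qquad t_j=1/s_j\ \ (2\le j\le r).$$
Let $Z_r$ be the number of ordered $r$-tuples of distinct indices $(i_1,\ldots,i_r)$ with $X_{i_j}>t_j$ for all $j$. Put
$$w_j=1-1/s_j,\qquad\ell_j=\gamma(t_j)-\gamma(t_{j+1})\ \ (j<r),\qquad\ell_r=\gamma(t_r).$$
Note that $\ell_j\ge g(t_j-t_{j+1})$ for $j<r$. By (\ref{syl}), $\sum_j1/s_j=1$ and $\prod_js_j=k_r^2$.

\begin{lemma}\label{rare}
(a) Let $\Delta$ be non-decreasing on $[0,1]$ and zero on $[0,\frac12]$. If $\lambda\ge0$ and $\Delta\le\lambda\gamma$ on $(\frac12,1]$, then $\EE[\Delta(y_2)]\le\lambda\eps B/g$.

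(b) If $r\ge3$, $\psi\le1/k_r$ and $\ell_r>0$, then
$$\EE[Z_r]\le B\,k_r^2\sqrt{\frac n{(n-1)g}}\ \Big(\frac\eps{r-1}\Big)^{r-1}\prod_{j=1}^r\Big(\frac{w_j}{\ell_j}\Big)^{w_j}.$$
\end{lemma}

\begin{proof}
Let $p_i=\PP(X_i>\frac12)$. Suppose that $p_i>0$, and put $x=(n-1)p_i$. Given $S_i\le1$, the events $\{X_i^j>\frac12\}$, $j\ge2$, and $G_i$ are disjoint. So $g(x+1)\le1$, by (\ref{stat}) and (\ref{dom}). Also $e^{-B_i}\le(1-p_i)^{n-1}(1+x)$. Using $x-\log(1+x)\ge x^2/(2+2x)$, we get
\begin{equation}\label{two}
B_i\ge\frac{(n-1)p_i^2}2+x-\log(1+x)\ge g\binom n2p_i^2 .
\end{equation}
Put $z_i=p_i\sqrt{\Delta(b_i)}$, and recall that $\Delta(b_i)\le\lambda\eps_i$ by Lemma \ref{apriori}. Then
$$\EE[\Delta(y_2)]\le\sum_{i<j}z_iz_j\le\frac{n-1}{2n}\Big(\sum_iz_i\Big)^2\le\frac{n-1}{2n}\sum_ip_i^2\sum_i\Delta(b_i)\le\frac{\lambda\eps B}g .$$

For (b), note that $\ell_r>0$ implies $n>k_r$. Let $s\le k_r$ be a positive integer and $p=\PP(X_i>1/s)$. On $\{S_i\le1\}$ at most $s-1$ terms exceed $1/s$. Thus $ngp\le s-1$, and $np\le s$ because $\psi\le1/s$. A binomial variable with parameters $n$ and $s/n$ is at least $s$ with probability at least $\frac12$ \cite{JS}. Keeping each of its successes with probability $np/s$, we find
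$$B_i\ge\PP(S_i>1)\ge\PP(\mathrm{Bin}(n,p)\ge s)\ge\tfrac12(np/s)^s .$$
Hence $n\PP(X_i>t_j)\le\kappa_jB_i^{1/s_j}$, where $\kappa_j=2^{1/s_j}s_j$ for $j\ge2$ and, by (\ref{two}), $\kappa_1^2=2n/((n-1)g)$. Let $\alpha_j$ be the fraction of indices $i$ with $b_i>t_j$. By H\"older's inequality,
$$\EE[Z_r]\le\prod_j\sum_i\PP(X_i>t_j)\le\prod_j\kappa_j\alpha_j^{w_j}B^{1/s_j}=B\,k_r^2\sqrt{\frac n{(n-1)g}}\ \prod_j\alpha_j^{w_j}.$$
Lemma \ref{apriori} gives $\sum_j\ell_j1_{b_i>t_j}\le\eps_i$, so $\sum_j\ell_j\alpha_j\le\eps$. Since $\sum_jw_j=r-1$, the weighted inequality of arithmetic and geometric means finishes the proof.
\end{proof}

It remains to bound $W(h)$ from below. Suppose that $z_1\ge\cdots\ge z_j\ge0$ and $y_l\le z_l$ for $l\le j$. For $u\ge z_j$ we then have $L(u)\le\sum_{l<j}z_l1_{u<z_l}$. Integrating over these $u$ gives
\begin{equation}\label{Wz}
W(h)\ge\sum_{l<j}\frac{z_l}{1+z_l}+\frac{h-\sum_{l<j}z_l}{1+z_j}.
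\end{equation}
Let $d_3=0.0394$, $d_4=0.003$, and $d_r=k_r^{-3/2}$ for $r\ge5$. On $O$ we have $S>H$, so there is a first index $\rho$ with $y_\rho>1/k_\rho$, and $\rho\ge2$. Define on $O$
$$\Lambda=\begin{cases}d_3&\text{if }\rho=2,\\0&\text{if }\rho\ge3\text{ and }Z_\rho=0,\\0.0234&\text{if }\rho=3,\ Z_3\ge1\text{ and }y_3\le\frac13,\\d_\rho&\text{otherwise.}\end{cases}$$

\begin{lemma}\label{weight}
Let $\chi(y)=\big(4-\frac6{1+y}\big)^+$. If $\eta=h-H\ge0$, then on $O$
$$W(h)\ge1+\frac23\eta-\frac{h-1}6\chi(y_2)-\Lambda .$$
\end{lemma}

\begin{proof}
If $\rho=2$, take $z=(1,y_2)$ in (\ref{Wz}) and use $\frac12+\frac23(H-1)>1-d_3$.

Let $\rho=r\ge3$. The choice $z=(1/k_1,\ldots,1/k_{r-1})$ gives
$$W(h)\ge1-\frac1{k_r}+\frac{k_{r-1}}{k_{r-1}+1}\Big(\sum_{l\ge r}\frac1{k_l}+\eta\Big)\ge1-d_r+\frac23\eta .$$
The last step is a direct evaluation for $r=3,4$. For $r\ge5$, keep only the term $l=r$ and use $k_{r-1}+1\ge\sqrt{k_r}$. If $r=3$ and $y_3\le\frac13$, the choice $z=(1,\frac12,\frac13)$ gives $W(h)\ge0.9766+\frac34\eta$.

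Suppose finally that $Z_r=0$, so that $y_j\le t_j$ for some $j<r$. If $j=1$, then $z=(0.9,\frac12)$ gives $W(h)\ge1.001+\frac23\eta$. If $j>1$, write $k=k_j$ and take $z=(1/k_1,\ldots,1/k_{j-1},1/(k+1))$. Then
$$W(h)\ge1-\frac1k+\frac{k+1}{k+2}\Big(\frac1k+\frac1{k(k+1)}+\eta\Big)\ge1+\frac23\eta.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{apriori}, $\eps>0$. We rule out every positive value of $\eps$ in four steps. Decimals are rounded in the safe direction.

\smallskip
\emph{Step 1: the basic inequality.} By (\ref{Wz}) with $z=(1)$, we have $W(h)\ge h/2$. Lemma \ref{transfer} then gives $h<2$. So $a\ge gm>0.8(c-2)$, and $\eps<0.45$. By Lemma \ref{apriori},
\begin{equation}\label{delta}
\frac\delta\eps\le\frac{4/27+3\eps(1-\eps)^2}{\big(H+\eps-c\,\eps(1-\eps)/0.95\big)^4}.
\end{equation}
The right-hand side increases on $[0,0.3]$, and never exceeds $(16/27)/1.39^4<0.16$. By Lemma \ref{transfer} and (\ref{fail}),
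$$\eps\ge\eta=1-m\ge\eps-\frac{2\delta}{1-\delta}>0 .$$
Next, $n-1>(0.8c-1)/0.45$, so $n\ge4$ and $ng>3$. By concavity, $\chi(y)\le1-\frac32(1-y)\le\gamma(y)/\gamma(1)$ on $[\frac12,1]$. Thus Lemma \ref{rare}(a) applies to $\chi$ with $\lambda=1/\gamma(1)$. Here and below we pass to expectations given $O$ by dividing by $\delta$ and using $B/\delta<1/(1-\delta)$. Lemmas \ref{transfer} and \ref{weight} now give
\begin{equation}\label{key}
\sigma\eps<\EE[\Lambda\mid O],\qquad\sigma=\frac23-\frac\delta\eps\Big(\frac4{3(1-\delta)}-\frac12\Big)-\frac{\min(1,H-1+\eps)}{6g\gamma(1)(1-\delta)} .
\end{equation}

\smallskip
\emph{Step 2: $\eps<0.088$.} In each row of the table, the first entry implies the others, by Lemma \ref{apriori}, (\ref{delta}) and the definition of $\sigma$.
$$\begin{array}{c|cccc}
\eps\le&g\ge&n\ge&\delta/\eps\le&\sigma\ge\\\hline
0.45&0.8&4&0.16&0.21\\
0.19&0.838&8&0.12&0.34\\
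0.116&0.892&14&0.08&0.425\\
0.093&0.911&17&0.067&0.45
\end{array}$$
Since $\Lambda\le d_3$, (\ref{key}) gives $\eps<0.0394/\sigma$. So each row implies the next. The last row therefore holds, and it gives $\eps<0.088$.

\smallskip
\emph{Step 3: $\eps<0.01$.} We have $\gamma(\frac12)\ge0.421$. Lemma \ref{rare}(a), applied to the indicator of $(\frac12,1]$, gives $d_3\PP(y_2>\frac12\mid O)\le0.104\eps$. With $\Lambda'=\Lambda1_{\rho\ge3}$, it follows from (\ref{key}) that
\begin{equation}\label{key2}
0.346\eps<\EE[\Lambda'\mid O].
\end{equation}
For $r=3$ we have $\ell_1\ge0.516$, $\ell_2\ge0.1518$ and $\ell_3\ge0.0988$. In Lemma \ref{rare}(b), the product is then at most $15.61$ and the square root is at most $1.08$. Hence
$$\EE[Z_3\mid O]\le\frac{36\cdot1.08\cdot15.61}{4\cdot0.9937}\,\eps^2\le153\eps^2 .$$
If $Z_3\ge1$ and $y_3>\frac13$, then $Z_3\ge2$, because the second and third largest components can be exchanged. Thus $\Lambda'\le0.0205Z_3+0.003$ in all cases, and (\ref{key2}) gives
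$$0.346\eps-3.14\eps^2<0.003 .$$
The left-hand side is concave, and exceeds $0.003$ at $\eps=0.01$ and at $\eps=0.088$. So $\eps<0.01$.

\smallskip
\emph{Step 4: the remaining patterns.} Now $g\ge0.989$ and $1/(n-1)\le\eps/1.66$. Let $r\ge4$ satisfy $\eps k_r\le0.42$. Then $\psi\le1/k_r$ and $\ell_r\ge g/k_r-\eps/1.66\ge0.73/k_r$. Also $w_1/\ell_1\le1$. For $1<j<r$ we have $t_{j+1}\le1/k_{j+1}$, and so
$$\frac{w_j}{\ell_j}\le\frac{k_j^2}{g(k_j^2-1)}\,s_j\le\frac32s_j .$$
The product in Lemma \ref{rare}(b) is therefore at most $(3/2)^{r-1}k_r^2/2$, and
\begin{equation}\label{deep}
\EE[Z_r\mid O]\le k_r^4(\eps/2)^{r-1}.
\end{equation}
This applies to $r=4$, and gives $d_4\EE[Z_4\mid O]\le0.117\eps$.

Let $r_0$ be the first $r\ge5$ with $d_r<\eps/10$. For $5\le r<r_0$ we have $\eps\le10k_r^{-3/2}$, so $\eps k_r\le0.42$. By (\ref{deep}),
$$d_r\EE[Z_r\mid O]\le\frac\eps2\,k_r^{5/2}\big(5k_r^{-3/2}\big)^3=\frac{62.5\,\eps}{k_r^2}.$$
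These terms sum to less than $0.001\eps$. Also $d_3\EE[Z_3\mid O]\le0.061\eps$. Since $\Lambda'\le\sum_{3\le r<r_0}d_rZ_r+d_{r_0}$, we conclude that
$$\EE[\Lambda'\mid O]\le(0.061+0.117+0.001+0.1)\,\eps=0.279\eps .$$
This contradicts (\ref{key2}), and proves (\ref{ineq}). The converse part was proved in Section 2.2.
\end{proof}

\section{Comparison Results}

We now prove the two inequalities used in Lemma \ref{transfer}. They do not depend on Section 2, apart from the definition (\ref{defW}), and they hold for any independent $X_1,\ldots,X_n$ with finitely many values in $[0,1]$. Both come from revealing the components in decreasing order of size.

For $u\ge0$, let $\mathcal G_u$ be the $\sigma$-field generated by $\max(X_1,u),\ldots,\max(X_n,u)$. Define
$$N=\int_0^\infty\big(S-\EE[S\mid\mathcal G_u]\big)\frac{du}{(1+u)^2}.$$
Then $\EE[N]=0$. By independence, $N=\sum_i\varphi_i(X_i)$, where
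$$\varphi_i(x)=\int_x^\infty\big(x-\EE[X_i\mid X_i\le u]\big)\frac{du}{(1+u)^2}$$
depends only on the law of $X_i$.

\begin{proposition}\label{upper}
If $\beta=-\log\PP(S\le1)$ is finite, then
$$-\EE[N\mid S\le1]\le\beta\qquad\text{and}\qquad\EE[S]-\EE[S\mid S\le1]\le2\beta .$$
\end{proposition}

\begin{proof}
List all pairs $(i,u)$, where $u$ is a possible value of $X_i$, as $(i_t,u_t)$, $t=1,\ldots,T$, with $u_t$ non-increasing. At step $t$ we ask whether $X_{i_t}=u_t$. If so, we say that $X_{i_t}$ has been found. Let $U_t$ be the conditional mean of $S$ given the first $t$ answers, and consider the martingale
$$N_t=\sum_{l\le t}\frac{U_l-U_{l-1}}{1+u_l}.$$
The difference $S-\EE[S\mid\mathcal G_u]$ is the sum of the increments $U_l-U_{l-1}$ with $u_l\le u$. Hence $N_T=N$.

Let $m_{i,t}$ be the mean of $X_i$ given that it has not been found by step $t$, with $m_{i,t}=0$ if this event is null. These numbers are deterministic and non-increasing in $t$. We have
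$$U_t=K_t+\sum_im_{i,t},\qquad K_t=\sum_{i\text{ found by step }t}(X_i-m_{i,t}).$$
The process $K_t$ starts at $0$ and is non-decreasing. Let $C_t$ be the event that the values found by step $t$ have sum at most $1$. These events decrease from the whole space to $C_T=\{S\le1\}$. On $C_{t-1}$ we have $K_t\le1+u_t$, and therefore
$$0\le\sum_{l\le t}\frac{K_l-K_{l-1}}{1+u_l}\le\frac{K_t}{1+u_t}\le1 .$$
This sum differs from $N_t$ by a deterministic amount. So, on $C_{t-1}$, the variable $N_t$ lies in a fixed interval of length $1$. With $\pi_t=1-\PP(C_t\mid C_{t-1})$, it follows that
$$\EE[N_{t-1}\mid C_{t-1}]-\EE[N_t\mid C_t]=\EE[N_t\mid C_{t-1}]-\EE[N_t\mid C_t]\le\pi_t\le-\log(1-\pi_t).$$
Summing over $t$ gives the first inequality. The second follows in the same way, since on $C_{t-1}$ the variable $U_t$ lies in a fixed interval of length $1+u_t\le2$.
\end{proof}

The next proposition goes in the opposite direction.

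\begin{proposition}\label{lower}
For every $x$, and with $W$ as in (\ref{defW}),
$$\EE[N;S>x]\ge\EE\big[W(x-\EE[S]);S>x\big].$$
\end{proposition}

\begin{proof}
Fix $u$ and let $U=\EE[S\mid\mathcal G_u]$. Then
$$\EE[(S-U)1_{S>x}\mid\mathcal G_u]\ge(x-U)^+\,\PP(S>x\mid\mathcal G_u).$$
This is clear where $U\le x$. Where $U>x$, the left-hand side equals $\EE[(U-S)1_{S\le x}\mid\mathcal G_u]$, which is non-negative. Moreover,
$$U=L(u)+\sum_i1_{X_i\le u}\,\EE[X_i\mid X_i\le u]\le L(u)+\EE[S].$$
Hence $\EE[S-U;S>x]\ge\EE[(x-\EE[S]-L(u))^+;S>x]$. Integrating against $du/(1+u)^2$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{HJST} K. Hamza, P. Jagers, A. Sudbury and D. Tokarev, The mixing advantage is less than 2, \emph{Extremes} 12 (2009), 19--31.

\bibitem{HS} K. Hamza and A. Sudbury, The mixing advantage for bounded random variables, \emph{Statist. Probab. Lett.} 81 (2011), 1190--1195.

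\bibitem{HM} P. Hitczenko and S. Montgomery-Smith, Measuring the magnitude of sums of independent random variables, \emph{Ann. Probab.} 29 (2001), 447--466.

\bibitem{JS} K. Jogdeo and S. M. Samuels, Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation, \emph{Ann. Math. Statist.} 39 (1968), 1191--1195.

\bibitem{KRT} J. Kleinberg, Y. Rabani and \'E. Tardos, Allocating bandwidth for bursty connections, \emph{SIAM J. Comput.} 30 (2000), 191--217.

\bibitem{KR} J. Kleinberg and M. Raghu, Team performance with test scores, \emph{Proc. 16th ACM Conference on Economics and Computation} (2015), 511--528.

\bibitem{La} R. Lata{\l}a, Estimation of moments of sums of independent real random variables, \emph{Ann. Probab.} 25 (1997), 1502--1513.

\bibitem{LL} C. C. Lee and D. T. Lee, A simple on-line bin-packing algorithm, \emph{J. ACM} 32 (1985), 562--572.

\bibitem{Li} Z. Ling, On Samuels' conjecture, arXiv:2608.18392.

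\bibitem{SVY} S. Sekar, M. Vojnovic and S.-Y. Yun, A test score based approach to stochastic submodular optimization, arXiv:1605.07172.

\bibitem{TB} D. V. Tokarev and K. A. Borovkov, On the expectations of maxima of sets of independent random variables, \emph{Statist. Probab. Lett.} 79 (2009), 2381--2388.

\end{thebibliography}

\end{document}
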